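# ONE-SHOT DECENTRALIZED KERNEL LEARNING WITHOUT A SHARED SEED: THE √N-AGENT BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent kernel approximation lets any number $M$ of agents, holding $N$ samples in total, reach the centralized excess risk $N^{-1/2}$ after one exchange of messages. The message length does not depend on the feature dimension $d$. The method assumes a common random seed, and we show that this assumption cannot be dropped.

We study the $\ell_2$ loss with bounded labels and a linear target of bounded norm. Suppose the data are i.i.d., the encoders are arbitrary, and the lengths of the messages and of the common seed stay bounded as $d\to\infty$. Then the best attainable risk is $N^{-1/2}+M/N$, up to a factor $e^{O(\sqrt{\log M})}$. The limit of about $\sqrt N$ agents, familiar from divide-and-conquer, therefore applies to every such protocol.

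We also find the cost of crossing this limit when the agents' feature distributions may differ by a displacement $\delta\in(0,N^{-1/2}]$, however small. With $r$ common random bits and $M\ge\sqrt N\,\mathrm{polylog}\,N$, each agent needs $\Theta(\sqrt{d/2^r})$ bits. Here $N$ and $\delta$ are fixed, $d\to\infty$, and $2^r\le d/\log^3d$. The lower bounds extend to the Gaussian kernel and the neural tangent kernel (NTK).

## 1 INTRODUCTION

Divide-and-conquer methods for kernel regression fit a model at each agent and average the results (Zhang et al., 2015; Lin et al., 2017). They match centralized learning only if there are not too many agents. The multi-agent kernel approximation framework (Anonymous; henceforth MKA) removes this restriction. Every agent sketches its samples with the same random vectors. One simultaneous exchange then reveals the whole kernel matrix approximately, at a cost independent of the dimension.

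The common random vectors come from a seed agreed on beforehand, as in other decentralized random feature methods (Richards et al., 2020). The seed has to be fresh: one written into the algorithm counts as no seed, since a worst-case distribution may depend on it. An agent can describe its own model to the others without a common seed. What the seed adds is the ability to compare samples held by *two other agents*. Since all agents observe the same distribution, it is not obvious that such comparisons are needed. We therefore ask:

**(Q)** Can a one-shot protocol support arbitrarily many agents without a common seed? If so, at what communication cost?

Our contributions are the following.

**[Cross-Agent Kernel Entries Are Necessary]** We construct a regression problem in which the labels, all within-agent kernel entries, and all kernel entries involving the test point do not reveal the sign of the target. A learner restricted to this information has risk $\Omega(M/(N\log^{20}M))$. Up to the logarithms, this is the risk of a learner that ignores every eigenvalue below $M/N$.

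**[A Barrier for All Dimension-Free Protocols]** For i.i.d. data, we extend the bound to arbitrary encoders, losing a factor $e^{O(\sqrt{\log M})}$. It holds for every finite message length and seed length once $d$ is large enough.

**[The Cost of Crossing the Barrier]** If the agents' marginals may differ by any $\delta>0$, the bound persists for messages of length up to order $\sqrt{d/2^r}$. An algorithm matches this dependence on $d$ and $r$. The hidden factors are quasi-polynomial in $N/\delta$.

Table 1: Worst-case risk of one-shot protocols for the linear kernel. The upper bounds assume $\delta\le N^{-1/2}$.

| Common seed | Bits $B$ per agent | Data | Risk |
|---|---|---|---|
| none | $O(\sqrt N)$ | $\delta\ge0$ | $O(N^{-1/2}+M/N)$ |
| any fixed length | any fixed number, $d$ large | i.i.d. | $\ge e^{-O(\sqrt{\log M})}M/N$ |
| $r$ bits | $B+\log d\le c_{N,\delta}\sqrt{d/2^r}$ | $\delta>0$ | $\Omega(M/(N\log^{20}M))$ |
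| $r$ bits | $\mathrm{poly}(N)(1+\sqrt{d/2^r})$ | $\delta\ge0$ | $O(N^{-1/2})$ |

Appendix A discusses earlier work and the origin of the tools we use.

**Notations:** $C$ and $c$ denote positive absolute constants that may change from line to line. We write $[p]=\{1,\dots,p\}$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The standard basis vectors are $e_j$.

## 2 PROBLEM STATEMENT

There are $M\ge2$ agents. Agent $m$ holds a dataset $S_m$ of $n$ independent samples from a distribution $\pi_m$ on $\mathbb S^{d-1}\times[-1,1]$. The datasets are independent, and $N=nM$.

**Assumption 1.** There is a vector $w$ with $\|w\|\le1$ such that $\mathbb E[y\mid x]=\langle w,x\rangle$ under every $\pi_m$.

**Assumption 2.** The feature marginals of $\pi_m$ and $\pi_1$ can be coupled so that $\|x-x'\|\le\delta$ almost surely. By $\delta=0$ we mean the i.i.d. setting $\pi_1=\dots=\pi_M$.

**Definition 2.1. [One-shot protocol]** The common seed $\omega_0$ is uniform on $\{0,1\}^r$. Agent $m$ also has a private seed $\omega_m$ with an arbitrary distribution. The seeds are independent of each other and of the data. Agent $m$ broadcasts
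$$\zeta_m(S_m,\omega_0,\omega_m)\in\{0,1\}^B .$$
A designated agent, say agent 1, builds a predictor $\hat f$ from its own dataset, all messages, and all seeds. All these maps are arbitrary measurable functions. The risk is $\mathbb E(\hat f(x)-\langle w,x\rangle)^2$, where $x$ is a fresh feature vector from $\pi_1$. □

The receiver learns the private seeds for free, so it can regenerate every agent's random features. An *encoder*, however, does not know the other agents' private seeds. We write $\mathcal R(d,B,r,\delta)$ for the minimax risk.

*Remark 1 (Other kernels).* Suppose $k(x,x')-a\langle x,x'\rangle$ is positive definite on the sphere, with $0<a\le1$. Then $\sqrt a\langle w,\cdot\rangle$ lies in the unit ball of the RKHS of $k$. After multiplying the labels by $\sqrt a$, each lower bound below holds for that unit ball with an extra factor $a$. For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, take $a=1/e$. The one-hidden-layer ReLU NTK used in MKA equals $u/4+u\arcsin(u)/(2\pi)$ with $u=\langle x,x'\rangle$, so take $a=1/4$.

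## 3 THE PROPOSED CONSTRUCTION AND ALGORITHMS

### 3.1 A regression problem with a hidden sign

A feature vector will be a sum of *atoms*, which are arranged in layers $0,\dots,L$. Certain test points use only layer 0 and filler atoms. In low-order statistics, layer 0 is tied to the label only through a chain that passes through every layer. Following this chain requires recognizing common atoms in different samples, and no single agent sees enough of them.

**Parameters.** Let $L=2\lceil C_0\log M\rceil+1$, where $C_0$ is a large absolute constant. We use two versions:

- the *unordered version* has $q=L$ and $h=2$;
- the *ordered version* has $q=\lceil\sqrt{\log M}\rceil$ and $h=2^q$.

In both versions, $W\in\{\pm1\}^h$ is the Thue–Morse word, obtained from $(+1)$ by repeatedly replacing $W$ with $(W,-W)$. Set
$$s=18(L+1)^4,\qquad t=q^2s,\qquad D=st\,(1+(L+1)h),$$
$$\gamma=\frac1{3s\sqrt D},\qquad \varepsilon=\frac{\gamma}{20M},\qquad \eta=\tfrac12\varepsilon^{1/q}. \tag{1}$$
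Then $\gamma^{-2}\le CL^{19}h$. We choose $C_0$ so that $1/((L-1)/2)!\le\varepsilon/2$.

**Count vectors.** A *symbol* is either the filler $\circ$ or a pair $(\ell,\sigma)$, with layer $0\le\ell\le L$ and sign $\sigma=\pm1$. A count vector $\mathbf c$ assigns a nonnegative integer to each non-filler symbol. Its *score* is $\mathrm{sc}(\mathbf c)=\sum_{\ell,\sigma}\sigma\,\mathbf c_{\ell,\sigma}$. Define
$$g_{\ell,\sigma}=e_{\ell,\sigma}+e_{\ell+1,-\sigma}\quad(\ell<L),\qquad g_{L,\sigma}=e_{L,\sigma},\qquad \nu=\sum_{\ell=1}^L(e_{\ell,+}+e_{\ell,-}).$$
For an integer $\lambda\ge1$, let $\mathsf B_\lambda$ be the law of
$$(\lambda-1)\nu+\sum_{\ell,\sigma}\xi_{\ell,\sigma}\,g_{\ell,\sigma},\qquad \xi_{\ell,\sigma}\text{ i.i.d. uniform on }\{0,\dots,\lambda+1\}. \tag{2}$$
Let $\lambda_j=2(L+1)j^2$, and let $\mathsf B$ be the uniform mixture of $\mathsf B_{\lambda_1},\dots,\mathsf B_{\lambda_{L+1}}$. Vectors in the support of $\mathsf B$ satisfy $\|\mathbf c\|_1\le6(L+1)(\lambda_{L+1}+1)\le s$.

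**Lemma 3.1.** *There is a distribution $\Pi$ on count vectors with $\|\mathbf c\|_1\le s$ that has the same moments as $\mathsf B$ up to degree $L$, and that gives mass at least $1/(6(L+1))$ to $e_{0,+}$.*

**Atoms and samples.** The $D$ atoms are the tuples $(i,v,\circ)$ and $(i,v,\ell,j)$. Here $i\in[s]$ is a position, $v\in[t]$ a tag, $\ell$ a layer, and $j\in[h]$ an index. We order the atoms lexicographically, with $\circ$ before layer 0. Put $\chi(i,v,\circ)=0$ and $\chi(i,v,\ell,j)=W_j$.

A *hard point* $z$ is a set of $s$ atoms, one per position, drawn as follows.

1. Draw $\mathbf c\sim\Pi$ and add fillers to obtain $s$ symbols. Place them in the $s$ positions in uniformly random order.
2. Give each position an independent uniform tag.
3. At a position with symbol $(\ell,\sigma)$, draw the index $j$ uniformly subject to $W_j=\sigma$.

Under the sign $\pm$, its label $y\in\{\pm1\}$ has mean $\pm\gamma\sum_{a\in z}\chi(a)=\pm\gamma\,\mathrm{sc}(\mathbf c)$. A sample is a labeled hard point with probability $\eta/n$. Otherwise it is *easy* and has a uniform $\pm1$ label. We write $\mathsf P^\pm$ for the law of $n$ independent samples, and $Z$ for the set of hard points with count vector $e_{0,+}$.

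**Embedding.** Let $U=(u_a)_{a\in[D]}$ be unit vectors in $\mathbb R^{d-1}$. Map easy samples to $e_d$, and map any set $z$ of $s$ atoms to
$$x_U(z)=\big(x',\sqrt{1-\|x'\|^2}\big),\qquad x'=\frac1{2s}\sum_{a\in z}u_a. \tag{3}$$
For a dataset $S$, we write $x_U(S)$ for its image, with the labels unchanged. Moving every $u_a$ by at most $\delta$ moves $x_U(z)$ by at most $\delta$.

Call $U$ *admissible* if its Gram matrix is at least $I/2$. In that case, let $w_U\in\mathbb R^{d-1}\times\{0\}$ be the shortest vector with $\langle w_U,u_a\rangle=2s\gamma\chi(a)$ for all $a$. Then $\|w_U\|^2\le8s^2\gamma^2D<1$. The embedded samples therefore satisfy Assumption 1 with $w=\pm w_U$.

**Definition 3.2. [View]** Let $z_0\in Z$. Datasets $S$ and $S'$ have the same *view from $z_0$* if some bijection, from the atoms occurring in $S$ or $z_0$ to those occurring in $S'$ or $z_0$, fixes each atom of $z_0$ and carries $S$ to $S'$. Labels and easy samples must agree. They have the same *ordered view* if the bijection can be chosen increasing. □

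### 3.2 Two protocols

Both protocols use the iteration
$$w_0=0,\qquad w_j=w_{j-1}+\beta\,(y_j-\langle w_{j-1},x_j\rangle)\,x_j, \tag{4}$$
which on $T$ samples returns $\bar w=\frac1T\sum_{j=0}^{T-1}w_j$.

**Algorithm 1** (Local training with private sketches)

1. Each agent runs (4) with $\beta=\min\{1,\sqrt{M/n}\}$ and obtains $\bar w_m$.
2. It sends $\|\bar w_m\|$, rounded down to a multiple of $1/N$. It also sends the signs of $\lceil\sqrt N\rceil$ private Gaussian projections of $\bar w_m$.
3. The receiver averages the resulting estimates of the vectors $\bar w_m$.

**Algorithm 2** (Kernel approximation with a short seed)

1. Each agent writes its feature vectors in a fixed tight frame.
2. The common seed selects a list of $\mathrm{poly}(N)\lceil d/2^r\rceil$ frame coordinates.
3. Each agent privately samples $\mathrm{poly}(N)\sqrt{\lceil d/2^r\rceil}$ entries of the list. It sends those coordinates of its feature vectors, together with its labels.
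4. The receiver estimates the kernel matrix from coinciding entries. It then runs the kernel form of (4) on all $N$ samples, with $\beta=N^{-1/2}$.

Appendix E gives the details.

## 4 MAIN RESULTS

All the lower bounds rest on the following symmetry.

**Lemma 4.1 (Local symmetry).** *For every $z_0\in Z$, the laws of the view from $z_0$ under $\mathsf P^+$ and $\mathsf P^-$ are within total variation distance $\varepsilon$. In the ordered version, the same holds for the ordered view.*

**Corollary 1 (Cross-agent entries).** *Suppose a prediction at $x$ depends only on the labels, the inner products between samples of the same agent, and the inner products between $x$ and all $N$ samples. If $d\ge C\log^{11}M$, then its risk is at least $c/(n\log^{20}M)$ on some i.i.d. problem satisfying Assumption 1.*

This covers divide-and-conquer with any inner-product kernel, any local estimator computed from kernel values and labels, and any rule for combining the local predictions. General encoders can also inspect coordinates and hash them. The next two theorems cover them.

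**Theorem 4.2 (Dimension-free protocols).** *For all $n,M,B,r$, there is a $d_0$ such that for every $d\ge d_0$,*
$$\mathcal R(d,B,r,0)\ \ge\ \frac{e^{-C\sqrt{\log M}}}{n}.$$

**Theorem 4.3 (Dependence on the dimension).** *Let $0<\delta\le1$, and suppose*
$$2^r(B+\log d)^2\le d\,(\delta/N)^{C\log^{11}M}, \tag{5}$$
*with $d\ge2$. Then*
$$\mathcal R(d,B,r,\delta)\ \ge\ \frac{c}{n\log^{20}M}.$$

**Theorem 4.4 (Generalization performance).** *For all $n,M,d,r$ and $\delta\ge0$:*

*(i) Algorithm 1 uses no common seed and $O(\sqrt N)$ bits per agent. Its risk is at most $C(1/n+N^{-1/2}+\delta)$.*

*(ii) Algorithm 2 uses at most $N^C(1+\sqrt{d/2^r})$ bits per agent. Its risk is at most $C(N^{-1/2}+\delta)$.*

Even centralized learning has risk at least $cN^{-1/2}$ when $d\ge p:=\lceil\sqrt N\rceil$. This is the standard application of Assouad's lemma, with $x$ uniform on $e_1,\dots,e_p$, labels $\pm1$, and $w_j=\pm c/\sqrt p$. Combining this bound with the theorems answers **(Q)**.

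**Corollary 2 (Communication requirements).**

*(i) Fix $n,M,r$ and any $B\ge C\sqrt N$. For all sufficiently large $d$,*
$$e^{-C\sqrt{\log M}}\Big(\frac1{\sqrt N}+\frac MN\Big)\le\mathcal R(d,B,r,0)\le C\Big(\frac1{\sqrt N}+\frac MN\Big).$$

*(ii) Let $C_1$ be a sufficiently large absolute constant, and let $B^*$ be the least $B$ with $\mathcal R(d,B,r,\delta)\le C_1N^{-1/2}$. Fix $n,M$ and $\delta\in(0,N^{-1/2}]$. If $M\le n$, then $B^*=O(\sqrt N)$ for all $d$ and $r$. If $M\ge Cn\log^{40}M$, then*
$$B^*=\Theta\big(\sqrt{d/2^r}\big)\qquad\text{as }d\to\infty\text{ with }2^r\le d/\log^3d,$$
*where the constants depend on $N$ and $\delta$.*

*Remark 2 (Scope).* The threshold $d_0$ in Theorem 4.2 comes from Ramsey's theorem and is very large. The quantitative bound in Theorem 4.3 needs $\delta>0$, and we do not know whether $\sqrt d$ bits are necessary when $\delta=0$. Both theorems concern a single exchange. A preliminary broadcast of $\lceil\log_2d\rceil$ random bits removes the dependence on $d$, by Theorem 4.4(ii).

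## REFERENCES

J. Acharya, C. Canonne, Y. Han, Z. Sun, and H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. *COLT*, 2020.

J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.

Anonymous. Decentralized learning for overparameterized problems: A multi-agent kernel approximation approach. Manuscript.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

L. Babai and P. Kimmel. Randomized simultaneous messages. *CCC*, 1997.

J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

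Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 2017.

S.-B. Lin, D. Wang, and D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 2020.

M. Liu, Z. Shang, and G. Cheng. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948, 2018.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

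M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2003.

I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.

D. Richards, P. Rebeschini, and L. Rosasco. Decentralised learning with random features and distributed gradient descent. *ICML*, 2020.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

A. Zaman and B. Szabó. Distributed nonparametric estimation under communication constraints. arXiv:2204.10373, 2022.

Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

# APPENDIX

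## A RELEVANT LITERATURE

**Distributed regression.** Zhang et al. (2015) and Lin et al. (2017) give sufficient conditions on $M$ for averaging. Liu et al. (2018) study how large $M$ can be for that estimator, and Lin et al. (2020) relax the restriction with further rounds. These results concern particular algorithms.

Zhu & Lafferty (2018) and Zaman & Szabó (2022) prove minimax bounds under bit constraints, in models where all agents know a suitable basis. Acharya et al. (2019) obtain communication logarithmic in $d$ for Euclidean-bounded linear models by first distributing a common projection. The one-round bounds of Arjevani & Shamir (2015) and Dagan et al. (2019) concern optimization on the given inputs, and the latter hold even with common randomness. None of these works determines the role of the common seed in generalization.

**Common randomness.** The closest work is on simultaneous equality testing. Its private-coin complexity is $\Theta(\sqrt d)$ (Ambainis, 1996; Newman & Szegedy, 1996; Babai & Kimmel, 1997). Acharya et al. (2020) quantify the value of a short seed in goodness-of-fit testing.

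Two features prevent a direct reduction from equality. Our agents sample identical or nearly identical distributions, so we cannot give them different inputs to compare. Also, the receiver knows the test point exactly, and that point is correlated with every agent's data.

**Tools.** The chain in Section 3.1 follows Nesterov (2003), and moving a sign change along it follows Cai et al. (1992). Extrapolation from square nodes is used in Špalek (2008). Ramsey reductions to order-invariant behavior appear in Naor & Stockmeyer (1995) and Alon et al. (2019). Appendix D adapts the sampling arguments of Newman (1991) and Babai & Kimmel (1997). Lemma D.2 combines an induction in the style of Erdős (1964) with reverse hypercontractivity.

## B THE HIDDEN SIGN: PROOFS OF LEMMAS 3.1 AND 4.1 AND COROLLARY 1

**Proof of Lemma 3.1.** For an integer $\lambda\ge0$, let $\mathsf A_\lambda$ be the law of
$$e_{0,+}+\lambda\nu+\sum_{\ell,\sigma}\xi'_{\ell,\sigma}g_{\ell,\sigma},\qquad \xi'_{\ell,\sigma}\text{ i.i.d. uniform on }\{0,\dots,\lambda\}.$$
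Thus $\mathsf A_0$ is the point mass at $e_{0,+}$.

Since $\sum_\ell g_{\ell,+}=e_{0,+}+\nu$, this vector has the form (2), with $\xi_{\ell,+}=\xi'_{\ell,+}+1$ and $\xi_{\ell,-}=\xi'_{\ell,-}$. Hence, as measures,
$$\mathsf A_\lambda\le\Big(\frac{\lambda+2}{\lambda+1}\Big)^{2(L+1)}\mathsf B_\lambda\le3\,\mathsf B_\lambda\qquad\text{for }\lambda\ge2(L+1). \tag{6}$$

The $j$th moment of the uniform law on $\{0,\dots,\lambda\}$ is a polynomial in $\lambda$ of degree $j$. So every moment of $\mathsf A_\lambda$ of degree at most $L$ is a polynomial in $\lambda$ of degree at most $L$. By Lagrange interpolation, $\mathsf A_0$ and $\sum_{j=1}^{L+1}a_j\mathsf A_{\lambda_j}$ have the same such moments, where
$$a_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}\,((L+1)!)^2}{(L+1-j)!\,(L+1+j)!}.$$
In particular, $|a_j|\le2$. Define
$$\Pi=\mathsf B+\frac1{6(L+1)}\Big(\mathsf A_0-\sum_ja_j\mathsf A_{\lambda_j}\Big).$$
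This measure has the required moments, including total mass one. By (6), $\Pi\ge\mathsf A_0/(6(L+1))$. □

We next recall a classical property of the Thue–Morse word.

**Lemma B.1.** *Let $W$ be the Thue–Morse word of length $2^q$. Every word $u$ of length at most $q$ occurs as a subsequence of $W$ exactly as often as $-u$ does.*

**Proof.** It is equivalent to show that $u$ occurs equally often in $W$ and $-W$. This is trivial for $q=0$. For the inductive step, count occurrences in $(W,-W)$ and in $(-W,W)$ according to how $u$ splits between the halves. Splits into two nonempty parts contribute equally by induction. The two remaining splits contribute the same sum. □

**Proof of Lemma 4.1.** An agent has more than $q$ hard samples with probability at most $\eta^{q+1}\le\varepsilon/2$. Suppose it has at most $q$.

A *cell* is a pair consisting of a hard sample and a position. Call a cell *exposed* if its tag equals the tag of $z_0$, or of another hard sample, at that position. Reveal the tags one at a time. Each repeats an earlier tag or the test tag with conditional probability at most $q/t$. There are at most twice as many exposed cells as repeats. So the probability of more than $L-1$ exposed cells is at most
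$$\binom{qs}{(L-1)/2}\Big(\frac qt\Big)^{(L-1)/2}\le\frac1{((L-1)/2)!}\le\frac\varepsilon2.$$

The set of hard samples and their tags have the same law under both signs. Condition on them, assuming at most $q$ hard samples and at most $L-1$ exposed cells. It suffices to show that the two conditional laws of the view agree.

*What determines the view.* An unexposed cell is the only cell using its pair $(i,v)$, and $z_0$ does not use that pair. Its order relations are therefore fixed by the tags. The ordered view is determined by:

- the labels;
- the layer, or filler status, of each exposed cell;
- the indices of the exposed cells in layer 0;
- for each $(i,v,\ell)$ with $\ell\ge1$, the order pattern of the indices, including ties.

For the unordered view, the last item is replaced by the equality pattern.

Given the exposed symbols, reversing all signs in a layer $\ell\ge1$ does not change the law of these patterns. For equality patterns, this holds because $W$ has equally many entries of each sign. The probability of a feasible order pattern is a fixed power of $2/h$ times the number of occurrences in $W$ of a sign word of length at most $q$. In the ordered version, Lemma B.1 therefore gives the same conclusion.

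*Reversing the labels.* Let $\mathbf a$ be the list of exposed symbols. Some layer in $\{1,\dots,L\}$ is absent from $\mathbf a$; let $\ell^*$ be the first one. Let $\phi(\mathbf a)$ reverse the signs in all layers above $\ell^*$. The map $\phi$ is an involution. We claim that
$$\mathsf P^+(\mathbf a,\mathbf y)=\mathsf P^-(\phi(\mathbf a),\mathbf y), \tag{7}$$
where $\mathbf y$ is the list of labels. Both sides factor over samples, so we check one hard sample with $\ell^*$ fixed.

Given $\mathbf c$, the exposed symbols of this sample are drawn without replacement. Their probability is a polynomial in $\mathbf c$ of degree at most $L-1$. The label probability $(1\pm y\gamma\,\mathrm{sc}(\mathbf c))/2$ has degree one. By Lemma 3.1, we may thus replace $\Pi$ with $\mathsf B$.

In (2), interchange $\xi_{\ell,+}$ and $\xi_{\ell,-}$ for every $\ell\ge\ell^*$. This preserves the law. It fixes the counts below layer $\ell^*$, the total count in layer $\ell^*$, and the number of fillers. It reverses the signs above layer $\ell^*$. Finally, it negates $\mathrm{sc}(\mathbf c)=\xi_{L,+}-\xi_{L,-}$. Since layer $\ell^*$ does not occur in $\mathbf a$, this proves (7).

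The lists $\mathbf a$ and $\phi(\mathbf a)$ induce the same law of patterns. Summing (7) over $\mathbf a$ completes the proof. □

**Proof of Corollary 1.** Use the unordered version, for which $D\le C\log^{11}M$ and $\eta\ge c$. Take $U$ orthonormal. At the test point $x_U(z_0)$, the learner's input is a function of the $M$ views. After clipping to $[-1,1]$, its mean predictions under the two signs differ by at most $2M\varepsilon\le\gamma$.

The two targets are $\pm\gamma$, so the two squared biases sum to at least $\gamma^2/2$. The set $Z$ has test mass at least $\eta/(6(L+1)n)$. One of the two risks is therefore at least $c\eta\gamma^2/(Ln)\ge c/(n\log^{20}M)$. □

**Reduction for general protocols.** Fix a protocol. Clip its prediction at $x$ to $[-1,1]$, which cannot increase the risk. Condition on agent 1 having only easy samples, and average over that agent's labels and private seed. This defines a function
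$$F_x\big(\omega_0;(\omega_m,b_m)_{m\ge2}\big)\in[-1,1],$$
where $b_m$ is the message of agent $m$. The function $F$ does not depend on $U$ or on the sign.

Let $U$ be admissible, and let agent 1 have the distribution embedded by $U$. Let the other agents have independent datasets, with laws that may depend on the sign. Write $\mu^\pm(z_0)$ for the mean of $F_{x_U(z_0)}$ under the sign $\pm$. Agent 1 has only easy samples with probability at least $1-\eta\ge1/2$. The preceding bias calculation gives the following implication:
$$|\mu^+(z_0)-\mu^-(z_0)|\le\gamma\ \text{ for all }z_0\in Z\quad\Longrightarrow\quad\max_\pm\,\mathrm{risk}^\pm\ge\frac{\eta\gamma^2}{48(L+1)n}. \tag{8}$$

## C DIMENSION-FREE PROTOCOLS: PROOF OF THEOREM 4.2

We use the ordered version. The plan is to find $D$ coordinates on which the protocol depends, approximately, only on each agent's ordered view.

**Finitely many types of datasets.** For $m\ge2$, let $\mathcal H_m$ be the $L^2$ space of pairs $(\omega_m,b)$, with the law of $\omega_m$ and counting measure on $\{0,1\}^B$. Fix $x$ and $\omega_0$. A dataset $S$ defines a unit vector in $\mathcal H_m$ by
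$$\varphi_m(S)(\omega_m,b)=\mathbb 1[\zeta_m(S,\omega_0,\omega_m)=b].$$
The private seeds are independent. Hence the mean of $F_x$, given $\omega_0$ and the datasets, is
$$\Big\langle F_x(\omega_0;\cdot),\ \bigotimes_{m\ge2}\varphi_m(S_m)\Big\rangle. \tag{9}$$

Contracting $F_x(\omega_0;\cdot)$ against its $m$th factor defines an operator $T$ on $\mathcal H_m$. Its Hilbert–Schmidt norm is at most $2^{MB/2}$. At most $16\cdot2^{MB}/\varepsilon^2$ of its singular values exceed $\varepsilon/4$. We can therefore partition the unit ball of $\mathcal H_m$ into $J=J(M,B,\varepsilon)$ classes such that $\|T(\varphi-\varphi')\|\le\varepsilon$ within each class. The number $J$ does not depend on $d$.

Fix one numbered partition for each $(x,\omega_0,m)$. Call the number of the class containing $\varphi_m(S)$ the *type* of $S$. Replacing $S_m$ by a dataset of the same type changes (9) by at most $\varepsilon$, whatever the other datasets are.

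**Choosing the coordinates.** A *template of size $p\le D$* consists of a test set and $n$ labeled samples. The test set is an $s$-subset of $[p]$, and each sample is either easy or an $s$-subset of $[p]$. Together these subsets must cover $[p]$.

A set $I=\{i_1<\dots<i_p\}\subset[d-1]$ embeds a template through (3), with $u_a=e_{i_a}$. This gives a test point $x$ and a dataset $S$. Color $I$ by the list of resulting types, over all templates of size $p$, all $\omega_0$, and all $m\ge2$.

The number of colors does not depend on $d$. By the finite Ramsey theorem, for large $d$ there is a set of $D$ coordinates whose $p$-subsets all have the same color, for each $p\le D$. Let $U$ map the atoms increasingly to the corresponding basis vectors. Two datasets with the same ordered view from $z_0$ give the same template and the same test point. They therefore have the same type for every $\omega_0$ and $m$.

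**Concluding.** Give all agents the distribution embedded by $U$, so that the data are i.i.d. Fix $z_0\in Z$. By Lemma 4.1, we can couple each agent's datasets under the two signs so that their ordered views differ with probability at most $\varepsilon$. Replacing the datasets one at a time gives
$$|\mu^+(z_0)-\mu^-(z_0)|\le M\varepsilon+2M\varepsilon\le\gamma.$$
Now apply (8). Since $\log(1/\varepsilon)\le C\log M$, we have $\eta\ge e^{-C\sqrt{\log M}}$. Also, $(L+1)\gamma^{-2}\le CL^{20}2^q\le e^{C\sqrt{\log M}}$. □

## D DEPENDENCE ON THE DIMENSION: PROOF OF THEOREM 4.3

Put $Q=\{\pm(d-1)^{-1/2}\}^{d-1}$, and let $\mathsf u$ denote the uniform measure on $Q$ and its powers. A *$\theta$-copy* of $u\in Q$ flips each coordinate independently with probability $\theta\le1/2$.

**Proposition D.1 (Reverse hypercontractivity; Mossel et al., 2006).** *Let $u$ be uniform on $Q$, and let $v$ be a $\theta$-copy of $u$. If $\mathsf u(E),\mathsf u(E')\ge\alpha$, then $\mathbb P(u\in E,\ v\in E')\ge\alpha^{1/\theta}$.*

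Consequently, whenever $\mathsf u(E')\ge\alpha$,
$$\mathsf u\big\{u:\ \mathbb P(v\in E'\mid u)<\alpha^{1/\theta}\big\}<\alpha. \tag{10}$$
Otherwise the displayed set, taken as $E$, would contradict the proposition.

The next lemma replaces Ramsey's theorem. It finds an approximate permutation orbit inside any set that is not too small. It is essential that the vector in slot $a$ depends only on $a$ and $g(a)$.

**Lemma D.2 (Approximate orbits).** *Let $D\ge2$, $H\ge1$ and $0<\delta\le1$. Suppose $A\subset Q^D$ has $\mathsf u(A)\ge2^{-H}$, and $d\ge(CD/\delta^2)^{D+2}H$. Then there are $u_b,v_{a,b}\in Q$, for $a,b\in[D]$, such that $\|v_{a,b}-u_b\|\le\delta$ and*
$$(v_{1,g(1)},\dots,v_{D,g(D)})\in A\qquad\text{for every permutation }g\text{ of }[D].$$

**Proof.** Let $\theta=\delta^2/8$. Draw the $u_b$ independently and uniformly. Given them, let the $v_{a,b}$ be independent $\theta$-copies of $u_b$. For $A\subset Q^j$, let $\mathcal E_j(A)$ be the event that $(v_{a,g(a)})_{a\le j}\in A$ for all injections $g:[j]\to[D]$. We show by induction that
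$$\mathbb P(\mathcal E_j(A))\ge\Big(\frac{\mathsf u(A)}{4D}\Big)^{\kappa_j},\qquad\kappa_j=(4D/\theta)^j. \tag{11}$$
The case $j=0$ is trivial.

For the inductive step, let $A_v\subset Q^{j-1}$ be the section of $A$ with last entry $v$. Define the random set
$$E=\{v:\ \mathcal E_{j-1}(A_v)\text{ holds}\}.$$
Induction and Jensen's inequality give $\mathbb E\,\mathsf u(E)\ge p$, where $p=(\mathsf u(A)/(4D))^{\kappa_{j-1}}$. Hence $\mathsf u(E)\ge p/2$ with probability at least $p/2$.

Define $E_b\supset E$ in the same way, using only injections whose image avoids $b$. The set $E_b$ is independent of $u_b$. Set $\alpha=p/(4D)$, and let $\mathcal F$ be generated by all $u_b$ and all $v_{a,b}$ with $a<j$. By (10), for each $b$,
$$\mathbb P\Big(\mathsf u(E_b)\ge\alpha\ \text{ and }\ \mathbb P(v_{j,b}\in E_b\mid\mathcal F)<\alpha^{1/\theta}\Big)\le\alpha.$$
So, with probability at least $p/2-D\alpha=p/4$, all $D$ conditional probabilities are at least $\alpha^{1/\theta}$.

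The vectors $v_{j,b}$ are independent given $\mathcal F$. If $v_{j,b}\in E_b$ for every $b$, then $\mathcal E_j(A)$ holds. Therefore
$$\mathbb P(\mathcal E_j(A))\ge\frac p4\,\alpha^{D/\theta}\ge\alpha^{2D/\theta}\ge p^{4D/\theta}.$$
The last step uses $\alpha\ge p^2$, which holds because $p\le1/(4D)$. This proves (11).

By the Chernoff bound, some $\|v_{a,b}-u_b\|$ exceeds $\delta$ with probability at most $D^2e^{-\theta(d-1)/3}$. Under the assumption on $d$, this is smaller than the bound (11) for $j=D$. □

We now prove the theorem with the unordered version. Replace $\delta$ by $\min\{\delta,\gamma/(4N)\}$. This only restricts the class of problems and changes the constant in (5).

**Step 1: Finite private seeds.** For each $m\ge2$, draw a list of $T_0$ independent copies of $\omega_m$. Fix a test point and datasets for agents $2,\dots,M$. Consider the mean of $F_x$ when each private seed is uniform on its list. Its expectation over the lists is the original mean, and changing one list entry changes it by at most $2/T_0$. By McDiarmid's inequality, it deviates by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2T_0/(2M)}$.

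There are at most $2^{(sd+2)(N+1)}$ configurations built through (3) from vectors in $Q$. With $T_0=\lceil CMNsd/\varepsilon^2\rceil$, some choice of lists is therefore accurate for all of them. Fix such lists. This changes each $\mu^\pm$ considered below by at most $\varepsilon$.

Append the list index to each message. The message length becomes $B'=B+\lceil\log_2T_0\rceil$, and $F_x$ is now a function of $\omega_0$ and the messages alone.

**Step 2: Nearby embeddings that hide the sign.** For $U\in Q^D$, define
$$\mathcal N(U)=\{U'\in Q^D:\ \|u'_a-u_a\|\le\delta\text{ for all }a\}.$$
Let $\Delta_{m,\omega_0}(U')$ be the difference between the laws of agent $m$'s message on $x_{U'}(S)$, for $S\sim\mathsf P^+$ and for $S\sim\mathsf P^-$, given $\omega_0$.

A *test* for agent $m$ is a tuple $\tau=(z_0,\omega_0,\mathbf b,\sigma)$. Here $z_0\in Z$, $\sigma=\pm1$, and $\mathbf b$ specifies the messages of all agents other than $1$ and $m$. Its value is
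$$\Psi_m(\tau;U,U')=\sigma\sum_{b}F_{x_U(z_0)}(\omega_0;\mathbf b,b)\,\Delta_{m,\omega_0}(U')(b).$$

**Lemma D.3.** *Under (5), there are an admissible $U\in Q^D$ and distributions $\rho_2,\dots,\rho_M$ on $\mathcal N(U)$ such that*
$$\mathbb E_{U'\sim\rho_m}\Psi_m(\tau;U,U')\le6\varepsilon\qquad\text{for all }m\text{ and }\tau.$$

**Proof.** Suppose not. Then for each admissible $U$, the finite minimax theorem gives an agent $m$ and a distribution on tests with
$$\mathbb E_\tau\Psi_m(\tau;U,U')>6\varepsilon\qquad\text{for all }U'\in\mathcal N(U).$$

*A short description of the tests.* The left side equals $\sum_\omega\langle G_\omega,\Delta_{m,\omega}(U')\rangle$, where
$$G_\omega(b)=\mathbb E_\tau\big[\mathbb 1[\omega_0=\omega]\,\sigma F_{x_U(z_0)}(\omega_0;\mathbf b,b)\big].$$
Let $\hat G$ be the corresponding average over $T$ independent tests. The quantity $\sum_\omega\|\hat G_\omega-G_\omega\|_\infty$ is a maximum of $(2^{B'+1})^{2^r}$ deviations, one for each choice of a message and a sign for every $\omega$. Each is the deviation of an average of $T$ independent variables in $[-1,1]$.

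Take $T=\lceil2^{r+1}(B'+1)/\varepsilon^2\rceil$. By Hoeffding's inequality, this maximum is at most $\varepsilon$ with positive probability. Since $\|\Delta_{m,\omega}\|_1\le2$, there are tests $\tau_1,\dots,\tau_T$ with
$$\frac1T\sum_{i=1}^T\Psi_m(\tau_i;U,U')>4\varepsilon\qquad\text{for all }U'\in\mathcal N(U). \tag{12}$$

For uniform $U$, the expected squared Frobenius distance of its Gram matrix from $I$ is at most $D^2/(d-1)$. So at least half of $Q^D$ is admissible. By pigeonhole, one tuple $(m,\tau_1,\dots,\tau_T)$ satisfies (12) for every $U$ in a set $A$ with $\mathsf u(A)\ge2^{-H}$, where
$$H=1+\log_2M+T(D+r+MB'+1)\le N^C\,2^r(B+\log d)^2.$$
Here we used $2^r\le d$, which follows from (5). Since $D\le C\log^{11}M$, condition (5) allows us to apply Lemma D.2 to $A$.

*Averaging over the orbit.* For a permutation $g$, put $V_g=(v_{a,g(a)})_a$ and $U_g=(u_{g(a)})_a$. Then $V_g\in A$ and $U_g\in\mathcal N(V_g)$. By (12), some fixed test $\tau=(z_0,\omega_0,\mathbf b,\sigma)$ satisfies
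$$\mathbb E_g\Psi_m(\tau;V_g,U_g)>4\varepsilon \tag{13}$$
for a uniformly random $g$.

Condition on the restriction of $g$ to the atoms of $z_0$. This fixes the test point $x_{V_g}(z_0)$. We can write $g=g_0\circ g'$, where $g_0$ is fixed and $g'$ is uniform among permutations fixing each atom of $z_0$. Moreover,
$$x_{U_g}(S)=x_{U_{g_0}}(g'S).$$
Given $S$, the law of $g'S$ depends only on the view of $S$ from $z_0$. By Lemma 4.1, the conditional mean of $\Delta_{m,\omega_0}(U_g)$ has $\ell_1$ norm at most $2\varepsilon$. Since $|F|\le1$, this contradicts (13). □

**Step 3: The hard problems.** Give agent 1 the embedding $U$. Give each agent $m\ge2$ an independent embedding $U'_m\sim\rho_m$. For now, keep the labels of $\mathsf P^\pm$.

Given $\omega_0$, the messages are independent. Change the sign for one agent at a time and apply Lemma D.3 with both values of $\sigma$. Each change moves the mean of $F_{x_U(z_0)}$ by at most $6\varepsilon$. Returning to the original private seeds, we get
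$$|\mu^+(z_0)-\mu^-(z_0)|\le6M\varepsilon+2\varepsilon.$$

Finally, give every sample $x$ a $\pm1$ label with mean exactly $\pm\langle w_U,x\rangle$. Each label mean changes by at most $\delta$, so each $\mu^\pm$ changes by at most $N\delta$. The difference is now at most
$$6M\varepsilon+2\varepsilon+2N\delta\le\gamma.$$

By (8), for one sign the risk averaged over $U'_2,\dots,U'_M$ is at least $c/(n\log^{20}M)$. Some fixed choice of these embeddings has at least this risk. For that choice, each agent has i.i.d. samples from its own distribution, and Assumptions 1 and 2 hold. □

## E GENERALIZATION PERFORMANCE: PROOF OF THEOREM 4.4

Let $\Sigma_m=\mathbb E_{\pi_m}[xx^T]$ and $\Sigma=\Sigma_1$. Assumption 2 gives $\|\Sigma_m-\Sigma\|\le2\delta$.

Suppose sample $j$ in (4) comes from $\pi_m$, and $\beta\le1$. The conditional label variance is at most one, so expanding the square gives
$$\mathbb E\|w_j-w\|^2\le\mathbb E\|w_{j-1}-w\|^2-\beta\,\mathbb E\|w_{j-1}-w\|_{\Sigma_m}^2+\beta^2.$$
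Summing over $j$ and using convexity, we obtain
$$\mathbb E\|\bar w-w\|^2\le1+\beta^2T,\qquad \mathbb E\|\bar w-w\|_\Sigma^2\le\frac1{\beta T}+\beta+2\delta(1+\beta^2T). \tag{14}$$
If all samples come from $\pi_m$, then $\mathbb Ew_j-w=-(I-\beta\Sigma_m)^jw$. Since $\lambda\sum_j(1-\beta\lambda)^{2j}\le1/\beta$ for $\lambda\in[0,1]$, we also have
$$\|\mathbb E\bar w-w\|_\Sigma^2\le\frac1{\beta T}+2\delta. \tag{15}$$

**Algorithm 1.** The local estimates are independent, and $\beta^2n\le M$. Apply (15) to the bias and (14) to the variance. The exact average of the $\bar w_m$ then has risk at most
$$\frac2{\beta n}+\frac\beta M+6\delta\le C\Big(\frac1n+\frac1{\sqrt N}+\delta\Big).$$

Let $P=\lceil\sqrt N\rceil$. For private standard Gaussian vectors $g_1,\dots,g_P$, the vector
$$\sqrt{\pi/2}\ \frac{\|\bar w_m\|}P\sum_{i=1}^P\mathrm{sign}\langle g_i,\bar w_m\rangle\,g_i$$
is unbiased for $\bar w_m$. Its variance in each unit direction is at most $\pi\|\bar w_m\|^2/(2P)$. By (14), $\mathbb E\|\bar w_m\|^2\le CM$. Averaging the $M$ independent sketches therefore adds at most $C/P$ to the risk.

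The iteration gives $\|\bar w_m\|\le n$, so the rounded norm takes $O(\log N)$ bits. Rounding down does not increase the variance, and it changes the conditional mean by at most $1/N$. This proves (i).

**Algorithm 2.** Discard surplus seed bits so that $2^r\le d$. Put $\tau=N^2$. We first estimate every required inner product with mean squared error at most $C/\tau^2$.

*Bounded coordinates.* We use Kashin's representation (Lyubarskii & Vershynin, 2010). There is a matrix $V\in\mathbb R^{d\times2d}$ with $VV^T=I$ such that every unit vector $x$ equals $Va(x)$ for some $a(x)$ with $\|a(x)\|_\infty\le C/\sqrt d$. With $b(x')=V^Tx'$, we have $\langle x,x'\rangle=\langle a(x),b(x')\rangle$.

Clip the entries of $b$ at $\pm\tau/\sqrt d$. Since $\|b\|=1$, this changes the inner product by at most $C/\tau$. Round both vectors to multiples of $1/(\tau\sqrt d)$, at a further cost of $C/\tau$. Each entry of the resulting vectors $\tilde a,\tilde b$ takes $O(\log N)$ bits.

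Pad with zeros to a length $d'\le3d$ divisible by $2^r$. It remains to estimate the average of
$$\phi(j)=d'\,\tilde a_j(x)\,\tilde b_j(x'),\qquad j\in[d'],$$
where $|\phi|\le C\tau$.

*Using the common seed.* Split $[d']$ into $2^r$ equal blocks. Identify them with the vertices of a regular multigraph of degree $\mathrm{poly}(\tau)$ whose normalized nontrivial singular values are at most $\tau^{-2}$. Powers of constant-degree expanders provide such graphs (Hoory et al., 2006).

The seed selects a vertex. Concatenate the blocks at its neighbors, with multiplicity, into a list of length $\Lambda\le\mathrm{poly}(\tau)\,d/2^r$. By the singular value bound, the list average of $\phi$ has mean squared error at most $\tau^{-4}\|\phi\|_\infty^2\le C/\tau^2$.

*Using the private seeds.* Each agent samples $P=\lceil\tau^4+\tau^2\sqrt\Lambda\rceil$ list positions independently and uniformly. It sends $\tilde a$ and $\tilde b$ at those positions for each of its samples. For two agents with positions $(j_i)$ and $(j'_{i'})$, the statistic
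$$\frac\Lambda{P^2}\sum_{i,i'}\mathbb 1[j_i=j'_{i'}]\,\phi(j_i)$$
is unbiased for the list average. Here $\phi$ is evaluated at the coordinate occupying the given list position. The variance is at most
$$\|\phi\|_\infty^2\Big(\frac\Lambda{P^2}+\frac2P\Big)\le\frac C{\tau^2}.$$
For two samples of one agent, or for a sample and the test point, simply average $\phi$ over that agent's $P$ positions. Labels are sent to precision $1/\tau$. The message length is at most $N^C(1+\sqrt{d/2^r})$.

*Prediction.* By (14), the exact iteration on all samples has risk at most $2/\sqrt N+4\delta$. Let $\mathbf K$ be the Gram matrix and $\Gamma$ its strictly lower triangular part. The exact prediction is
$$\sum_{j=1}^N\Big(1-\frac jN\Big)\alpha_j\langle x_j,x\rangle,\qquad\alpha=\beta(I+\beta\Gamma)^{-1}\bar y,$$
where $\bar y$ is the vector of labels. The symmetric part of $I+\beta\Gamma$ is $I+\beta(\mathbf K-I)/2\succeq I/2$. Hence $\|(I+\beta\Gamma)^{-1}\|\le2$.

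The receiver substitutes its estimates into this formula and clips the result to $[-1,1]$. Let $E$ be the sum of the Frobenius error in $\Gamma$ and the Euclidean errors in $\bar y$ and $(\langle x_j,x\rangle)_j$. Then $\mathbb EE^2\le CN^2/\tau^2$.

If $E\le1/4$, the resolvent identity bounds the change in prediction by $C\sqrt N\,E$. The event $E>1/4$ has probability at most $CN^{-2}$. The risk is therefore at most $C(N^{-1/2}+\delta)$, which proves (ii). □
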